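# Locality Replaces the Nyquist Condition: Temporal Super-Resolution of Convolutional Reduced-Order Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order neural operator models (RONOM) are trained on snapshots and then queried between them. Dummer, Ye, and Brune observed larger errors at these unseen times and suggested that local convolutions are responsible. This work asks what locality actually implies, and shows that it provides a guarantee. For a nonlinear finite-difference system with nondegenerate coupling, the error of an autonomous convolutional RONOM without spare latent channels is bounded, at intermediate and later times, by a constant times its $C^3$ error at the two times $0$ and $\Delta$. The gap $\Delta$ may be arbitrarily large, and the networks may have any smooth architecture with a fixed receptive field. Scalar equations need no Nyquist condition, and systems need one only at wavenumber zero. The constant grows at most exponentially in $\Delta$, which is unavoidable. For analytic models with any number of channels, one exact snapshot determines all times under an explicit condition on the dispersion relations. Counterexamples show that a global Fourier layer, an explicit time input, or one spare channel can destroy the guarantee.

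## 1. Introduction

Latent ordinary differential equations (ODEs) let a surrogate model be evaluated at any time, although its training data consist of snapshots. The RONOM framework of Dummer, Ye, and Brune [1] combines such an ODE with an encoder and a decoder, and bounds the difference between the learned operator and its discretization. That bound does not say whether the learned operator is correct between snapshots. In the wave experiment of [1], the errors there are markedly larger. The authors attribute this in part to local convolutions, in contrast with the global layers of a Fourier neural operator. This raises a question: *if a convolutional latent ODE is accurate at the training times, how wrong can it be in between?*

For unstructured ODEs, the known answers depend on the gap $\Delta$. Zeng et al. [2] prove identifiability above a critical sampling frequency, and Farenga and Manzoni [3] prove consistency as $\Delta\to0$. Schötz and Siebel [4, Theorem 3.6] construct $\beta$-smooth vector fields that differ by order $\Delta^\beta$ and have identical snapshots. In operator learning, the closest result is that of Li and Li [5]. For a one-step model with a local nonlinearity, they show that agreement at two sufficiently small positive steps controls other steps on a smaller ball of inputs. Their identifiability theorem assumes an anti-aliasing bound at every retained wavenumber.

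Locality is known to help at long times in quantum Hamiltonian learning [6, 7], where a generic local Hamiltonian is recovered as a local quantity conserved by the evolution. That idea is borrowed here. The present unknown is an arbitrary nonlinear function, and genericity is replaced by a unique continuation estimate. This estimate is in the spirit of the two-time uniqueness theorems for lattice evolutions [8, 9], and uses exponential weights as in the inverse problem of Caro and Ruiz [10].

The contributions are as follows:

- **Stability**: Theorem 3.1 bounds the super-resolution error linearly by the snapshot error. It uses a single positive time of any size, allows large inputs, and has no error floor depending on $\Delta$.
- **Spare channels**: Theorem 3.3 proves exact super-resolution for analytic models of any latent width, including partially observed systems.
- **Limits**: Section 4 shows that the structural assumptions and the exponential dependence on $\Delta$ cannot be dropped.

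## 2. The convolutional reduced-order neural operator model

This section defines the model and establishes the estimates for its components that are combined in Section 3.

### 2.1. Problem statement

The grid is $\mathbb Z^d$ or $(\mathbb Z/N\mathbb Z)^d$. A field with $p$ channels is a bounded family $u=(u_j)$ with $u_j\in\mathbb R^p$. Write $|\cdot|$ for the maximum norm of a vector, and $Q_n=\{-n,\dots,n\}^d$.

A map $h$ between fields is *convolutional of radius $r$* if $h(u)_j=h^\circ((u_{j-s})_{s\in Q_r})$ for one function $h^\circ$, called its kernel. It belongs to $\mathcal C^k(r,L)$ if $h^\circ$ is $C^k$, $h^\circ(0)=0$, and all partial derivatives of orders $1,\dots,k$ are bounded by $L$. This covers convolutional networks whose activations have bounded derivatives, once their value at zero is subtracted. A linear convolution $(Au)_j=\sum_sA_su_{j-s}$ has the symbol $\hat A(\xi)=\sum_sA_se^{i\xi\cdot s}$.

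The full-order model is a semi-discretized PDE
$$\dot u=f(u),$$
where $f$ is convolutional with kernel $F$. Its solution operator is $\mathcal K_t$. The surrogate is
$$\mathcal K_t^\dagger=D\circ\mathcal F_t\circ E,$$
where $\mathcal F_t$ is the flow of $\dot z=v(z)$ on fields with $m$ channels, and $E,v,D$ are convolutional. This is the part of RONOM that acts on the training grid, with the explicit time argument of $v$ removed. Put $A=f'(0)$ and $V=v'(0)$.

### 2.2. Assumptions and snapshot error

Fix an amplitude $R>0$. Call $(a,b,s)$ a *link* if $\partial F^a/\partial x_s^b\not\equiv0$, that is, if channel $b$ at site $j-s$ influences channel $a$ at site $j$.

**(H1) Coupling.** There are $\omega\in\mathbb R^d$ and $\theta\in\mathbb R^p$ such that every link has *order* $\omega\cdot s+\theta_a-\theta_b\le1$. The links of order one are $(\sigma(b),b,s_b)$, $b=1,\dots,p$, for a permutation $\sigma$. Their partial derivatives have no zeros on the cube $|x|\le R$.

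**(H2) Zero wavenumber.** The eigenvalues $\mu$ of $\hat A(0)$ and $\hat V(0)$ satisfy $\Delta|\operatorname{Im}\mu|\le3$.

For $p=1$, (H1) asks that $F$ have a nonvanishing derivative with respect to one outermost corner of its stencil. For $p=m=1$, (H2) always holds, because both symbols are real at zero.

Let $X$ be the finite-dimensional cube of fields supported in $Q_{6r}$ with $\|u\|_\infty\le R$. Let $X_0\subset X$ consist of those supported in $Q_{3r}$. Set $\bar R=1+\max\{R,\sup_{u\in X}\|\mathcal K_\Delta u\|_\infty\}$, and define $\bar X$ like $X$ with $\bar R$ in place of $R$. The *snapshot error* is
$$\varepsilon=\|\mathcal K_0^\dagger-\mathrm{id}\|_{C^3(\bar X;\ell^2)}+\|\mathcal K^\dagger_\Delta-\mathcal K_\Delta\|_{C^3(X;\ell^2)}.$$

For the rest of this section, assume (H1), (H2), $m=p$, $\Delta\ge\Delta_0>0$, and $f,E,v,D\in\mathcal C^4(r,L)$. On a periodic grid, assume that $N$ exceeds a threshold $N_0(f,r,L,R,\Delta_0,\Delta)$.

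Positive constants $c,C$ depend only on $f,r,L,R,\Delta_0$. The notation $a\lesssim b$ means $a\le Ce^{C\Delta}b$, and "$\varepsilon$ is small" means $\varepsilon\le ce^{-C\Delta}$ for suitable constants. By Grönwall's inequality, $\bar R\lesssim1$, and the derivatives of $\mathcal K_\Delta$ and $\mathcal K_\Delta^\dagger$ of orders one to three are $\lesssim1$ on $\ell^\infty$.

### 2.3. Encoder and decoder

For a vector field $w$, define the defect
$$\mathcal Tw(u)=\mathcal K_\Delta'(u)\,w(u)-w(\mathcal K_\Delta u).$$
It is linear in $w$, and $\mathcal Tf=0$ because a flow preserves its generator. The initial velocity of the surrogate is
$$g(u)=D'(Eu)\,v(Eu),$$
which is convolutional of radius $3r$. The first lemma shows that $g$ has a small defect. Let $\mathcal B$ be the ball of radius $\bar R$ in $\ell^\infty$, and note that $\|g\|_{C^3(\mathcal B)}\lesssim1$.

**Lemma 2.1.** *If $\varepsilon$ is small, then $E'(u)$ is invertible on $\mathcal B$. With $\tilde g(u)=E'(u)^{-1}v(Eu)$,*
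$$\|\tilde g-g\|_{C^2(\mathcal B)}\lesssim\varepsilon,\qquad\|\mathcal Tg\|_{C^2(X_0;\ell^\infty)}\lesssim\varepsilon.$$

*Proof.* The map $H=D\circ E$ has radius $2r$, so $\|H-\mathrm{id}\|_{C^3(\mathcal B)}\le C\varepsilon$. Hence $H$, and therefore $E$, is bi-Lipschitz on $\mathcal B$. Moreover, $E'(u)$ has the uniformly bounded left inverse $H'(u)^{-1}D'(Eu)$.

At $u=0$, these operators are convolutions with summable kernels. Their symbols are square since $m=p$, so the left inverse is two-sided. The method of continuity gives invertibility on all of $\mathcal B$. Thus $\tilde g=(H')^{-1}g$, which proves the first bound. Also, $E$ maps the interior of $\mathcal B$ diffeomorphically onto an open set.

Consider the set of $u\in X_0$ for which $\mathcal F_\Delta Eu=E(y(u))$ with $y(u)$ in the interior of $\mathcal B$. This set is open in $X_0$ and contains zero. On it, $H(y(u))=\mathcal K_\Delta^\dagger u$, so
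$$y-\mathcal K_\Delta=(\mathcal K_\Delta^\dagger-\mathcal K_\Delta)-(H-\mathrm{id})\circ y.\tag{2.1}$$
In particular, $\|y(u)\|_\infty\le\bar R-\frac12$. Since $E$ is bi-Lipschitz, the set is also closed, and it therefore equals $X_0$. Implicit differentiation gives $\|y\|_{C^2}\lesssim1$, and then (2.1) gives $\|y-\mathcal K_\Delta\|_{C^2}\lesssim\varepsilon$.

Apply $D'(\mathcal F_\Delta z)$ to the identity $\mathcal F_\Delta'(z)v(z)=v(\mathcal F_\Delta z)$ at $z=Eu$. This yields $(\mathcal K_\Delta^\dagger)'\tilde g=g\circ y$, and hence
$$\mathcal Tg=(\mathcal K_\Delta-\mathcal K_\Delta^\dagger)'g+(\mathcal K_\Delta^\dagger)'(g-\tilde g)+(g\circ y-g\circ\mathcal K_\Delta).$$
Each term is $\lesssim\varepsilon$ in $C^2(X_0;\ell^\infty)$. For the first term, this uses that $g(u)$ is supported in $Q_{6r}$ when $u\in X_0$. ∎

### 2.4. Linear part of the latent dynamics

A convolution of bounded radius is determined by its symbol near wavenumber zero. This is why (H2) is needed only there.

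**Lemma 2.2.** *If $\varepsilon$ is small, then the kernel of $g'(0)-A$ has entries $\lesssim\varepsilon$.*

*Proof.* Let $B=\tilde g'(0)=E'(0)^{-1}VE'(0)$. Its symbol is bounded by $C$ and is similar to $\hat V(\xi)$. We have $(\mathcal K_\Delta^\dagger)'(0)=H'(0)e^{\Delta B}$ and $\mathcal K_\Delta'(0)=e^{\Delta A}$. Testing on unit impulses at the origin and using Parseval's identity gives
$$\|e^{\Delta\hat B}-e^{\Delta\hat A}\|_{L^2}\lesssim\varepsilon,$$
with normalized measure on the frequencies.

Eigenvalues of bounded $p\times p$ matrices are $1/p$-Hölder continuous [11, Chapter VIII]. By (H2), the spectra of $P=\Delta\hat B(\xi)$ and $P_0=\Delta\hat A(\xi)$ therefore lie in the strip $|\operatorname{Im}\mu|\le3.1$ whenever $|\xi|\le\rho:=c(1+\Delta)^{-p}$. Now
$$e^P-e^{P_0}=\mathcal L(P-P_0),\qquad\mathcal LZ=\int_0^1e^{sP}Ze^{(1-s)P_0}\,ds.$$
The eigenvalues of $\mathcal L$ are the divided differences $(e^x-e^y)/(x-y)$, where $x$ and $y$ are eigenvalues of $P$ and $P_0$. Since $|\operatorname{Im}(x-y)|\le6.2<2\pi$, their reciprocals are $\lesssim1$. Also $\|\mathcal L\|\lesssim1$, so Cramer's rule gives $\|\mathcal L^{-1}\|\lesssim1$.

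Consequently, $\hat B-\hat A$ is $\lesssim\varepsilon$ in $L^2(|\xi|\le\rho)$. By Lemma 2.1, the same holds for the symbol of $g'(0)-A$, a trigonometric polynomial of degree at most $3r$ in each variable. Apply Lagrange interpolation on a tensor grid of $(6r+1)^d$ frequencies with spacing comparable to $\rho$, and average over its translates within $|\xi|\le\rho$. This bounds the coefficients by $C\rho^{-C}$ times that $L^2$ norm. On a periodic grid, the same argument uses discrete frequencies once $N\ge C/\rho$. ∎

### 2.5. Far field of the flow operator

The nonlinear part is recovered from sites far away from the input. For the lattice heat equation in one dimension, a localized input reaches distance $n$ with size $1/n!$, up to exponential factors. A quadratic error evaluated there has size $1/(n!)^2$, which is too small to conceal a perturbation of the input. The next two lemmas make this precise under (H1).

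For $\Lambda>0$, let $(W_\Lambda\zeta)_j^b=\Lambda^{\omega\cdot j+\theta_b}\zeta_j^b$ on $\mathbb Z^d$. If $\Lambda\ge1$, then (H1) shows that $\Lambda^{-1}W_\Lambda f'(u)W_\Lambda^{-1}$ has norm at most $\kappa=p(2r+1)^dL$ on $\ell^1$ and $\ell^\infty$. Since $f(u)=\big(\int_0^1f'(su)\,ds\big)u$, Grönwall's inequality gives
$$\|W_\Lambda\mathcal K_tu\|_1\le e^{\kappa\Lambda t}\|W_\Lambda u\|_1,\qquad\|W_\Lambda\mathcal K_t'(u)\zeta\|_1\le e^{\kappa\Lambda t}\|W_\Lambda\zeta\|_1.\tag{2.2}$$
Similarly, for any $\gamma>0$ and $u,\zeta$ supported in $Q_{6r}$,
$$\sum_je^{\gamma|j|}|(\mathcal K_tu)_j|\le C_\gamma e^{C_\gamma t}\|u\|_\infty,\qquad\sum_je^{\gamma|j|}|(\mathcal K_t'(u)\zeta)_j|\le C_\gamma e^{C_\gamma t}\|\zeta\|_\infty.\tag{2.3}$$

The key estimate is a lower bound of the same exponential order as (2.2). Its proof is given in Appendix A.

**Lemma 2.3.** *On $\mathbb Z^d$, there is $\Lambda_0$, independent of $\Delta\ge\Delta_0$, such that*
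$$\|W_\Lambda\mathcal K_\Delta'(u)\zeta\|_1\ge c\,e^{c\Lambda\Delta}\|W_\Lambda\zeta\|_1$$
*for all $\Lambda\ge\Lambda_0$, all $u\in X_0$, and all $\zeta$ supported in $Q_{6r}$.*

Write $U_j(u)=\max_{s\in Q_{3r}}|(\mathcal K_\Delta u)_{j-s}|$.

**Lemma 2.4.** *There are weights $\lambda_j\ge0$ with $\sum_j\lambda_j\lesssim1$ such that, for all $u\in X_0$ and all $\zeta$ supported in $Q_{6r}$,*
$$\|\zeta\|_\infty\le\sum_j\lambda_j|(\mathcal K_\Delta'(u)\zeta)_j|,\qquad e^{\kappa\Delta}\sum_j\lambda_jU_j(u)^2\le\tfrac12\|u\|_\infty^2.$$

*Proof.* First work on $\mathbb Z^d$, and take $\lambda_j=C\Lambda^Ce^{-c\Lambda\Delta}\Lambda^{\omega\cdot j}$. By Lemma 2.3, the constants can be chosen so that the first sum is at least $3\|\zeta\|_\infty$. Applying (2.2) with $\sqrt\Lambda$ gives
$$\sum_j\Lambda^{\omega\cdot j}U_j^2\le\Big(\sum_j\Lambda^{\omega\cdot j/2}U_j\Big)^2\le C\Lambda^Ce^{2\kappa\sqrt\Lambda\Delta}\|u\|_\infty^2.$$
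The left side of the second inequality is thus at most $C\Lambda^Ce^{-\Delta(c\Lambda-2\kappa\sqrt\Lambda-\kappa)}\|u\|_\infty^2$. Fix $\Lambda$ so large that this is at most $\frac14\|u\|_\infty^2$ for every $\Delta\ge\Delta_0$.

Now set $\lambda_j=0$ for $|j|>n$. By (2.3), a suitable $n\le C(1+\Delta)$ reduces the first sum by at most $\|\zeta\|_\infty$. Then $\sum_j\lambda_j\lesssim1$, and both inequalities hold with a factor two to spare.

On a periodic grid, the periodic extensions of $u$ and $\zeta$ agree with $u$ and $\zeta$ for $|j|<N-6r$. Apply Grönwall's inequality with the weight $e^{-|j|}$. It shows that the finitely many outputs involved, divided by $\|u\|_\infty$ or $\|\zeta\|_\infty$, converge uniformly to their values on $\mathbb Z^d$ as $N\to\infty$. The same weights therefore work for $N\ge N_0$. ∎

## 3. Super-resolution error estimates

### 3.1. Models without spare channels

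**Theorem 3.1 (Temporal super-resolution).** *Let $f,E,v,D\in\mathcal C^4(r,L)$, $m=p$, and $\Delta\ge\Delta_0$. Assume (H1) and (H2). Let the grid be $\mathbb Z^d$, or periodic with $N\ge N_0$. If $u$ is any field with $\|\mathcal K_tu\|_\infty\le R/2$ for $0\le t\le T$, then*
$$\sup_{0\le t\le T}\|\mathcal K_t^\dagger u-\mathcal K_tu\|_\infty\le Ce^{C(\Delta+T)}\,\varepsilon,$$
*where $C$ depends only on $f,r,L,R,\Delta_0$.*

*Proof.* Both $\mathcal K_t^\dagger u$ and $\mathcal K_tu$ are bounded by $Ce^{CT}$. It therefore suffices to treat $\varepsilon\le ce^{-C(\Delta+T)}$, with constants of our choice.

*Error estimate between $g$ and $f$.* Let
$$q(u)=g(u)-f(u)-(g'(0)-A)u.$$
This map has radius $3r$, and $q(0)=0$, $q'(0)=0$. Hence
$$S=\sup_{0\ne u\in X_0}\frac{|q(u)_0|}{\|u\|_\infty^2}$$
is finite. By locality, any field $z$ satisfies $|q(z)_j|\le S\max_{s\in Q_{3r}}|z_{j-s}|^2$, provided these entries of $z$ are bounded by $R$.

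Since $\mathcal Tf=0$, Lemmas 2.1 and 2.2 give $\|\mathcal Tq\|_{C^2(X_0;\ell^\infty)}\lesssim\varepsilon$. The map $\mathcal Tq$ and its first derivative vanish at zero, so
$$\|\mathcal Tq(u)\|_\infty\lesssim\varepsilon\|u\|_\infty^2\qquad(u\in X_0).$$

Fix $u\in X_0$ and put $\zeta=q(u)$, which is supported in $Q_{6r}$. At every site,
$$|(\mathcal K_\Delta'(u)\zeta)_j|\le e^{\kappa\Delta}S\,U_j(u)^2+\|\mathcal Tq(u)\|_\infty.\tag{3.1}$$
If $U_j(u)\le R$, this follows from $\mathcal K_\Delta'(u)\zeta=q(\mathcal K_\Delta u)+\mathcal Tq(u)$. If $U_j(u)>R$, it follows from $\|\mathcal K_\Delta'(u)\zeta\|_\infty\le e^{\kappa\Delta}SR^2$.

Multiplying (3.1) by $\lambda_j$, summing, and applying Lemma 2.4 yields
$$\|q(u)\|_\infty\le\big(\tfrac12S+Ce^{C\Delta}\varepsilon\big)\|u\|_\infty^2.$$
Taking the supremum gives $S\lesssim\varepsilon$. With Lemmas 2.1 and 2.2, this proves
$$\|\tilde g(z)-f(z)\|_\infty\lesssim\varepsilon\qquad\text{for every field with }\|z\|_\infty\le R.$$

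*Passing to trajectories.* Let $u$ now be as in the theorem, and let $\tilde u$ solve $\dot{\tilde u}=\tilde g(\tilde u)$ with $\tilde u(0)=u$. As long as $\|\tilde u\|_\infty\le R$, Grönwall's inequality gives $\|\tilde u(t)-\mathcal K_tu\|_\infty\lesssim e^{\kappa t}\varepsilon$. The smallness of $\varepsilon$ keeps this below $R/2$, so the bound holds up to time $T$. By the definition of $\tilde g$, we have $E\tilde u(t)=\mathcal F_tEu$. Thus $\mathcal K_t^\dagger u=H(\tilde u(t))$, which is within $C\varepsilon$ of $\tilde u(t)$. ∎

The theorem also applies to a mean-square loss and to the time discretization used in [1]. Let $\widehat{\mathcal K}_t^\dagger$ be the model computed by the classical Runge–Kutta method with step $\delta\le1$ and cubic Hermite interpolation. Let $e$ be the sum of its root-mean-square errors at times $0$ and $\Delta$, for inputs distributed uniformly on $\bar X$ and $X$, respectively.

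**Corollary 3.2.** *In Theorem 3.1, let the grid be periodic. Suppose that $f,E,v,D\in\mathcal C^k(r,L)$, for integers $k>l>3+p(12r+1)^d/2$. Then*
$$\sup_{0\le t\le T}\|\widehat{\mathcal K}_t^\dagger u-\mathcal K_tu\|_\infty\le C'(e+\delta^4)^{1-l/k},$$
*where $C'$ may also depend on $k,N,\Delta,T$.*

*Proof.* The solver and interpolation errors are $O(\delta^4)$ on bounded sets [1, Section 2.4]. The two maps defining $\varepsilon$ thus have $L^2$ norms $O(e+\delta^4)$ and bounded $H^k$ norms. On the cubes $X$ and $\bar X$, Sobolev embedding and interpolation give
$$\|w\|_{C^3}\le C'\|w\|_{H^l}\le C'\|w\|_{L^2}^{1-l/k}\|w\|_{H^k}^{l/k}.$$
The claim follows from Theorem 3.1. ∎

### 3.2. Models with spare channels

The experiments of [1] use four latent channels, and only the displacement of the wave equation is observed. To cover this situation, let both the reference and the surrogate have the form $D\circ\mathcal F_t\circ E$, each with its own latent width. Let $V$ now be the direct sum of their two latent linearizations at zero. A *band* is an analytic eigenvalue branch of $\hat V$ on a ball in $\mathbb R^d$.

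**(H3) Dispersion.** The matrix $\hat V(\xi)$ is diagonalizable for almost every $\xi$. No band is constant, and no two bands differ by a nonzero constant.

**Theorem 3.3.** *Consider two autonomous convolutional models on $\mathbb Z^d$. Suppose that all kernels are real analytic and vanish at zero, that the latent vector fields are Lipschitz, and that (H3) holds. If the models agree at one time $\Delta>0$ on a neighborhood of zero in $\ell^\infty$, then they agree at all times on all bounded inputs.*

*Proof.* The difference of the models is itself a model $\mathcal G_t=D\circ\mathcal F_t\circ E$ with latent linearization $V$. We show that its $k$-th derivative at zero vanishes for every $k\ge1$.

For $\xi=(\xi_1,\dots,\xi_k)\in\mathbb R^{kd}$ and nonempty $I\subset\{1,\dots,k\}$, put $\xi_I=\sum_{n\in I}\xi_n$. Outside a proper analytic subset of $\mathbb R^d$, the distinct eigenvalues of $\hat V$ are locally bands. Choose a ball $\Omega\subset\mathbb R^{kd}$ on which every $\xi_I$ avoids this subset. The union of such balls is dense.

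Let $\mathcal A$ be the field of quotients of analytic functions on $\Omega$ that are algebraic over the trigonometric polynomials. It is closed under differentiation. It contains the bands of each $\hat V(\xi_I)$ and the entries of the corresponding spectral projections. An *exponent of $I$* is a function
$$\chi(\xi)=\sum_{J\in\mathcal P}\mu_J(\xi_J),$$
where $\mathcal P$ is a partition of $I$ and each $\mu_J$ is a band.

*Exponents with a constant difference have the same partition and bands.* Such a difference has the form $\sum_JG_J(\xi_J)$, where each $G_J$ is a band, a negated band, or a difference of two bands. We use the Darmois–Skitovich differencing argument [12].

Fix $J_0$ and $h\in\mathbb R^d$. For each $J\ne J_0$, choose $t\in\mathbb R^k$ with $\sum_{n\in J}t_n=0$ and $\sum_{n\in J_0}t_n=1$. Differentiation along $(t_1h,\dots,t_kh)$ removes $G_J$ and acts on $G_{J_0}$ as $\partial_h$. A fixed power of $\partial_h$ therefore annihilates $G_{J_0}$ for every $h$, so $G_{J_0}$ is a polynomial.

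This polynomial is an eigenvalue of $\pm\hat V$ or of $\hat V\otimes I-I\otimes\hat V$, and by analyticity it remains so on all of $\mathbb R^d$. It is thus bounded, and hence constant. By (H3), $J_0$ belongs to both partitions and carries the same band in each.

*The functions $e^{\Delta\chi}$ of distinct exponents are linearly independent over $\mathcal A$.* Otherwise, take a shortest relation and normalize it to $1+\sum_{n\ge2}c_ne^{\Delta(\chi_n-\chi_1)}=0$. Differentiation gives a shorter relation, so every term must be constant. Then $e^{\Delta(\chi_2-\chi_1)}\in\mathcal A$. This contradicts the classical fact that the exponential of a nonconstant algebraic function is transcendental [13], applied in the coordinates $e^{i\xi}$.

*Expansion in exponents.* Differentiate $\mathcal F_t\circ E$ at zero in the complex directions $(a_ne^{-i\xi_n\cdot j})_j$, $n\in I$, with fixed vectors $a_n$. The result has the form $z_I(t)e^{-i\xi_I\cdot j}$, where $z_I(0)$ is a trigonometric polynomial in $\xi$. By the chain rule,
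$$\dot z_I=\hat V(\xi_I)z_I+\sum_{|\mathcal P|\ge2}b_{\mathcal P}\big((z_J)_{J\in\mathcal P}\big).$$
The sum runs over partitions of $I$, and each $b_{\mathcal P}$ is multilinear with trigonometric polynomial coefficients.

By induction on $|I|$, we have $z_I(t)=\sum_\chi c_\chi e^{t\chi}$, with exponents $\chi$ of $I$ and coefficients over $\mathcal A$. Indeed, each exponent in the forcing has at least two blocks. By the first step, $\chi-\hat V(\xi_I)$ is invertible over $\mathcal A$, which gives a particular solution of this form. Diagonalizability gives the same form for the homogeneous part.

After decoding, the $k$-th derivative of $\mathcal G_t$ on these plane waves has such an expansion as well. It vanishes at $t=\Delta$, so linear independence forces all its coefficients to vanish. By continuity, the derivative vanishes for all $t$ and all $\xi$.

Plane waves span the fields of any given period, and $\mathcal G_t$ is analytic on that finite-dimensional space. Hence $\mathcal G_t$ vanishes on periodic inputs. Every bounded input is a bounded pointwise limit of periodic ones, and Grönwall's inequality with the weight $e^{-|j|}$ allows passage to the limit. ∎

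## 4. Examples

### 4.1. Admissible equations

Nonlinearities are cut off at large amplitudes where bounded derivatives are required. Let $\nabla_h^2$ be the standard discrete Laplacian with mesh width $h$.

**Reaction–diffusion systems.** With positive diagonal diffusion and a smooth pointwise reaction vanishing at zero, (H1) holds for $\omega=e_1$ and $\theta=0$.

**Burgers' equation.** For
$$f(u)_j=\nu(\nabla_h^2u)_j-\frac{u_{j+1}^2-u_{j-1}^2}{4h},$$
the derivative with respect to $u_{j-1}$ is $\nu/h^2+u_{j-1}/(2h)$. Thus (H1) holds under the usual cell Reynolds condition $Rh<2\nu$. Theorem 3.1 then applies to one-channel models for every $\Delta>0$.

**Wave equation.** For $\dot u=w$ and $\dot w=c^2\nabla_h^2u$, take $\omega=2e_1$ and $(\theta_u,\theta_w)=(1,0)$. The two links of order one exchange the channels, so (H1) holds. The matrix $\hat A(0)$ is nilpotent. Hence the full-order model satisfies (H2) for every $\Delta$, however many oscillations occur between snapshots. The displacement-only problem fits Theorem 3.3, with reference encoder $u\mapsto(u,0)$ and decoder $(u,w)\mapsto u$.

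### 4.2. Influence of the assumptions

Unless stated otherwise, let $f=A=\nabla_h^2$ and $E=D=\mathrm{id}$. In the first five examples, the model is exact at the training times and wrong in between.

1. **A global Fourier layer.** On a periodic grid, add to $A$ the real operator with symbol $(2\pi i/\Delta)\operatorname{sign}(\sin\xi_1)$. This model is autonomous, has one channel, and satisfies (H2). At time $\Delta/2$, every mode with $\sin\xi_1\ne0$ has the wrong sign.

2. **An explicit time input.** The field $v(z,t)=(1+\cos(2\pi t/\Delta))Az$ predicts the solution at time $t+\frac{\Delta}{2\pi}\sin(2\pi t/\Delta)$ instead of $t$.

3. **One spare channel.** Take $E(u)=(u,u)$, $v(z,y)=(Az,Ay-y)$, and
$$D(z,y)_j=z_j+\prod_{k=0}^n\sin\big(y_j-e^{-k\Delta}z_j\big).$$
Since $y(t)=e^{-t}z(t)$, the model is exact at $0,\Delta,\dots,n\Delta$ and at no other time. It satisfies (H2), and it violates (H3) only because two bands differ by one.

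4. **No spatial coupling.** Identify two channels with $\mathbb C$, and let $f=v$ act pointwise by $z\mapsto i\,a(z\bar z)z$. Here $a\in C_c^\infty(0,\infty)$ is real and equals $2\pi/\Delta$ on an interval. Let $E=D^{-1}$ act by a diffeomorphism supported in the corresponding annulus that does not commute with rotations. Of the assumptions in Theorem 3.1, only (H1) fails.

5. **Aliasing at wavenumber zero.** For two copies of the heat equation, identified with one complex copy, take $v=A+2\pi i/\Delta$. Of the assumptions in Theorem 3.1, only (H2) fails.

6. **Dependence on the gap.** For $f=A-I$ and $v=A-2I$, we have $\varepsilon\le Ce^{-\Delta}$. The constant input $R/2$ has error $(e^{-1}-e^{-2})R/2$ at time one. The constant in Theorem 3.1 must therefore grow exponentially in $\Delta$, even for $T=1$.

## 5. Conclusion

A finite receptive field strongly constrains an autonomous latent ODE between snapshots. Without spare channels, long waves determine its linear part and the far field determines its nonlinear part, both with Lipschitz stability. With spare channels, analytic models remain rigid under the dispersion condition (H3). These results do not establish what caused the errors observed in [1]. They do show that two other features of that model, its time argument and its augmented latent space, each permit such errors at zero training loss, as does a global Fourier layer.

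## 6. Future work

The full-order model here has a fixed finite stencil, which excludes the nonlocal velocity of the Navier–Stokes equations in vorticity form. The constants depend on the mesh width through $L$ and may be very large. Moreover, the training inputs must cover a cube of local patterns. Estimates that are uniform under mesh refinement, for smooth input distributions, remain open. Another open problem is a stable version of Theorem 3.3 in terms of the distance from violating (H3), which could suggest a regularizer for augmented models.

## Appendix A. Proof of Lemma 2.3

For $y\in\ell^1$, write $\hat y(\xi)=\sum_jy_je^{i\xi\cdot j}$. Let $J^\sharp(u)$ be $f'(u)$ with only the links of order one retained, and let $M(\xi)$ be the symbol of $J^\sharp(0)$. Then
$$M(\xi)e_b=\alpha_be^{i\xi\cdot s_b}e_{\sigma(b)},\qquad\alpha_b\ne0.$$

*Growing modes detect localized fields.* On a cycle of $\sigma$, let $\bar s$ be the average of the $s_b$. Summing the orders gives $\omega\cdot\bar s=1$, so $\bar s\ne0$. The block of $M(\xi)$ on this cycle is conjugate, by a diagonal matrix of exponentials in $\xi$, to $e^{i\xi\cdot\bar s}$ times the block of $M(0)$. The latter is invertible and diagonalizable, since one of its powers is a nonzero multiple of the identity.

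Thus $M(\xi)$ has a basis of left eigenvectors $\ell_k(\xi)$ that is analytic on $\mathbb R^d$. The eigenvalues are $\mu_ke^{i\xi\cdot\bar s_k}$, with $\mu_k\ne0$ and $\bar s_k\ne0$. On the dense open set where no eigenvalue is purely imaginary, let $\Pi(\xi)$ be the spectral projection for the right half-plane.

Suppose that $y$ is finitely supported and that $\Pi\hat y=0$ on this set. Each $\ell_k\hat y$ then vanishes on a nonempty open set, where its eigenvalue has positive real part. By analyticity it vanishes everywhere, so $y=0$. By finite dimensionality, there is a finite set $\Xi$ of such frequencies with
$$\sum_{\xi\in\Xi}|\Pi(\xi)\hat y(\xi)|\ge c\|y\|_1\qquad\text{for all }y\text{ supported in }Q_{6r}.\tag{A.1}$$

The symbol $M_\Lambda$ of $A_\Lambda=\Lambda^{-1}W_\Lambda AW_\Lambda^{-1}$ tends to $M$ as $\Lambda\to\infty$. On $\Xi$, its right half-plane projections $\Pi_\Lambda$ therefore tend to $\Pi$. A fixed contour integral gives $c_0>0$ such that, for large $\Lambda$,
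$$\|\Pi_\Lambda e^{-\tau M_\Lambda}\|\le Ce^{-c_0\tau}\qquad(\tau\ge0).\tag{A.2}$$

*The amplitudes of the growing modes stabilize.* Put $y(\tau)=W_\Lambda\mathcal K'_{\tau/\Lambda}(u)\zeta$, normalized so that $y_0=y(0)$ has $\|y_0\|_1=1$. Then
$$y'=J_\Lambda(\tau)y,\qquad J_\Lambda(\tau)=\Lambda^{-1}W_\Lambda f'(\mathcal K_{\tau/\Lambda}u)W_\Lambda^{-1}.$$
Fix $\beta\in(0,1)$ with $\kappa\beta\le c_0/4$. For $\Lambda\ge1/\beta$, applying (2.2) with $\beta\Lambda$ gives $\|W_\beta y(\tau)\|_1\le Ce^{c_0\tau/4}$. Hence $|y_j(\tau)|\le Ce^{C|j|+c_0\tau/4}$.

The entries of $J_\Lambda(\tau)-A_\Lambda$ in the rows of site $j$ are bounded by $C\max_{s\in Q_r}|(\mathcal K_{\tau/\Lambda}u)_{j-s}|$. By (2.3), for large $\Lambda$,
$$\|(J_\Lambda(\tau)-A_\Lambda)y(\tau)\|_1\le Ce^{c_0\tau/4+C\tau/\Lambda}\le Ce^{c_0\tau/2}.$$
For $\xi\in\Xi$, define $Y_\xi(\tau)=\Pi_\Lambda(\xi)e^{-\tau M_\Lambda(\xi)}\hat y(\tau,\xi)$. The last estimate and (A.2) give $|Y_\xi'(\tau)|\le Ce^{-c_0\tau/2}$. Therefore,
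$$|Y_\xi(\Lambda\Delta)-Y_\xi(\tau_0)|\le Ce^{-c_0\tau_0/2}\qquad(0\le\tau_0\le\Lambda\Delta).\tag{A.3}$$

*The limiting amplitudes do not vanish.* For fixed $\tau_0$, we have $J_\Lambda(\tau)\to J^\sharp(u)$ in operator norm, uniformly in $\tau\le\tau_0$ and $u\in X_0$. Hence $y(\tau_0)-e^{\tau_0J^\sharp(u)}y_0\to0$ in $\ell^1$, uniformly in $u$ and $y_0$.

The operator $J^\sharp(u)$ sends the unit impulse at $(j,b)$ to a multiple of the impulse at $(j+s_b,\sigma(b))$. By (H1), the multiplier is bounded and bounded away from zero. It equals $\alpha_b$ when $j+s_b\notin Q_{4r}$. Each step raises $\omega\cdot j+\theta_b$ by one, so a chain starting in $Q_{6r}$ leaves $Q_{4r}$ permanently within a fixed number $k_0$ of steps. Thus
$$J^\sharp(u)^ky_0=J^\sharp(0)^k\Gamma y_0\qquad(k\ge k_0),$$
where $\Gamma=\Gamma(u)$ is diagonal, with entries uniformly bounded and bounded away from zero.

It follows that $e^{\tau J^\sharp(u)}y_0-e^{\tau J^\sharp(0)}\Gamma y_0$ is a polynomial in $\tau$ of degree less than $k_0$, with bounded coefficients. Combining this with (A.2) and (A.3) gives
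$$|Y_\xi(\Lambda\Delta)-\Pi(\xi)\widehat{\Gamma y_0}(\xi)|\le Ce^{-c_0\tau_0/2}+o(1)$$
as $\Lambda\to\infty$ with $\tau_0$ fixed, uniformly in $u$, $y_0$, and $\Delta\ge\Delta_0$.

Choose first $\tau_0$ and then $\Lambda_0$ sufficiently large. Applying (A.1) to $\Gamma y_0$ gives $\sum_{\xi\in\Xi}|Y_\xi(\Lambda\Delta)|\ge c$. On the other hand, (A.2) bounds this sum by $Ce^{-c_0\Lambda\Delta}\|y(\Lambda\Delta)\|_1$, which proves the lemma. ∎
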